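# REAL-TIME OPERATION OF HETEROGENEOUS STORAGE FLEETS WITH A VANISHING OPTIMALITY GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gupta and Kekatos control one slow and one fast battery by Lyapunov optimization. They bound the long-run suboptimality by a constant $\epsilon_0$ that is inversely proportional to capacity. We consider any number of lossless slow and fast batteries, coupled through random convex costs with bounded marginal prices. Time-ahead and real-time data are iid and mutually independent. The time-ahead law is unknown, and the real-time law can be sampled. A scheme based on empirical dynamic programming is shown to be feasible for all capacities and to have zero long-run gap. For two batteries, its gap after $N$ periods is of order $\epsilon_0/\sqrt N$, up to a logarithm of the system parameters and a parameter-dependent $O(N^{-2/3})$ remainder. For a fleet, $\epsilon_0$ is replaced by a sum of one term per battery, with no further dependence on the number of batteries. The leading term is minimax optimal up to logarithms on a class of arbitrarily heterogeneous fleets with symmetric rates and odd integer durations. The scheme requires more computation than Lyapunov control.

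***Index Terms*—** Energy storage, two-timescale control, duality, minimax regret.

## 1. INTRODUCTION

A microgrid may own batteries that differ in capacity, power rating, and the frequency at which they can be redispatched. Since they trade through the same markets, their decisions are coupled across units as well as across time. The price distribution is usually unknown.

Existing guarantees fall into three groups. The first uses Lyapunov optimization [2], for one timescale in [3], [4] and for two in [5], [6]. The closest work is that of Gupta and Kekatos [1], whose model we extend. These schemes are inexpensive, but their suboptimality bounds do not tend to zero as data accumulate. The second group uses dynamic programming. A single battery with a known price law is analyzed in [7], and sample-based inventory control in [8]. Regret bounds for general Markov decision processes with exogenous inputs [9], [10] depend on the episode length and on the size or effective dimension of the input space. The method of [11] allows general inputs but has finitely many controlled states. The third group changes the benchmark. It compares with a fixed policy class under adversarial inputs [12], [13], or with hindsight when the law is known and capacity grows with the horizon [14].

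This work keeps the benchmark of [1], namely the best causal policy that knows all distributions. Let unit $i$ have capacity $Q_i$ and per-period charging range $r_i$, and let it face prices in an interval of width $\Delta_i$. Under the assumptions of Section 2, the gap per slot after $N$ periods of $T$ slots is

$$
O\Big(\frac{\kappa\ln d}{T\sqrt N}\Big)+O(N^{-2/3}),\qquad \kappa=\sum_i\frac{\Delta_ir_i^2}{Q_i}.
$$

Here $d$ depends only on the system parameters, and the first implied constant is absolute (Prop. 2). For two units, $\kappa/T$ is at most eight times the bound of [1]. The leading term is thus the Lyapunov gap divided by $\sqrt N$, up to the logarithm. No smoothness, finite support, or mixing condition is needed. Prop. 3 gives the corresponding lower bound for symmetric units with odd durations.

Planning with empirical laws is a standard idea [8], [9], and so are shadow prices for storage [15]. Integrals of square roots of tail probabilities are familiar from one-dimensional transport [16]. The contribution here is to show that the optimal shadow prices of a coupled fleet move slowly, and that this makes the optimal cost nearly convex in the law of the cost curves.

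## 2. MICROGRID MODELING

Period $n$ consists of the slots $t=nT+\tau$ with $0\le\tau<T$. There are finitely many slow units $i\in\mathcal I_s$, which act once per period, and fast units $i\in\mathcal I_f$, which act once per slot. Let $k$ denote the clock of a unit, so that $k=n$ or $k=t$. Measuring the state of charge from half capacity,

$$
s^i_{k+1}=s^i_k+b^i_k,\qquad |s^i_k|\le Q_i/2,\qquad \underline b_i\le b^i_k\le\bar b_i, \tag{1}
$$

where $Q_i>0$, $\underline b_i\le0\le\bar b_i$, and $\underline b_i<\bar b_i$.

At the start of period $n$, the controller observes a cost curve $C_n$. It chooses the slow charges and an energy $E_n\in[\underline E,\bar E]$ to be delivered evenly over the period. In slot $t$, it observes a curve $c_t$ and a net load $\ell_t$, and chooses the fast charges. It pays $C_n(P_n)$ and $c_t(p_t)$, where

$$
P_n=E_n+\sum_{i\in\mathcal I_s}b^i_n,\qquad p_t=\ell_t+\sum_{i\in\mathcal I_f}b^i_t-\frac{E_n}T. \tag{2}
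$$

The following assumptions hold throughout.

**(A1)** The curves $C_n$ and $c_t$ are convex, with slopes in known nonnegative intervals $[\underline G,\bar G]$ and $[\underline g,\bar g]$ of positive widths $\Delta_G$ and $\Delta_g$. The variables $C_n(0)$ and $c_t(\ell_t)$ are integrable.

**(A2)** The sequences $\{C_n\}$ and $\{(c_t,\ell_t)\}$ are iid and mutually independent. The law of $C_n$ is unknown. As in [1, Alg. 1], independent samples of $(c_t,\ell_t)$ can be drawn.

Let $I=[u_0,u_1]$ and $I'$ be the ranges of $P_n$ and $p_t-\ell_t$ allowed by the limits on the rates and on $E_n$. Put $f_t(u)=c_t(\ell_t+u)$. Subtracting terms that no policy affects, we let $C_n$ and $f_t$ vanish at the left endpoints of $I$ and $I'$. Their laws are denoted by $\mu$ and $\nu$.

A slow unit has $r_i=\bar b_i-\underline b_i$ and price interval $[\underline G,\bar G]$. A fast unit has $r_i=T(\bar b_i-\underline b_i)$ and price interval $[\underline g,\bar g]$. Let $\Delta_i$ and $\gamma_i$ be the width and midpoint of that interval, and define

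$$
\kappa=\sum_i\frac{\Delta_ir_i^2}{Q_i},\qquad
Z=(\Delta_G+\Delta_g)(\bar E-\underline E)+\sum_i\Delta_ir_i,\qquad
\Omega=\bar G\sum_{i\in\mathcal I_s}Q_i+\bar g\sum_{i\in\mathcal I_f}Q_i .
$$

Let $d$ be the smallest power of two with $d\ge\max\{2,Z/\kappa\}$. These four quantities are unchanged when a unit is split into scaled copies of itself. We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$.

## 3. PROBLEM FORMULATION

Let $\phi^*$ be the least long-run expected cost per slot among causal policies that satisfy (1)–(2) and know $(\mu,\nu)$. A policy is evaluated by

$$
\mathrm{gap}_N=\frac1{NT}\,\mathbb E\Big[\sum_{n<N}C_n(P_n)+\sum_{t<NT}c_t(p_t)\Big]-\phi^* .
$$

For one slow and one fast unit with $\bar V=\min_i(Q_i-r_i)/\Delta_i>0$, the guarantee of [1, Prop. 2] is

$$
\limsup_{N\to\infty}\mathrm{gap}_N\le\epsilon_0:=\frac{K_B}{2T\bar V}+\frac{TK_b}{2\bar V},
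$$

where $K_B$ and $K_b$ equal $\max\{\underline b_i^2,\bar b_i^2\}$ for the slow and the fast unit. Since $\Delta_i/Q_i\le1/\bar V$, we have

$$
\kappa/T\le8\epsilon_0. \tag{3}
$$

We replace the quadratic Lyapunov function by convex functions computed from data. The *adjusted cost* of a run of periods is its cost minus the increase of $\sum_i\gamma_is^i$. Given model laws $(\hat\mu,\hat\nu)$, the expected adjusted cost of $H$ periods is minimized by the recursion

$$
\begin{aligned}
h_H(s)&=-\textstyle\sum_i\gamma_is^i,\qquad v_{n,T}(s,E)=h_{n+1}(s),\\
v_{n,\tau}(s,E)&=\mathbb E_{f\sim\hat\nu}\min_{b\ \rm fast}\big\{f(\textstyle\sum_ib^i-E/T)+v_{n,\tau+1}(s+b,E)\big\},\\
h_n(s)&=\mathbb E_{C\sim\hat\mu}\min_{E,\ b\ \rm slow}\big\{C(E+\textstyle\sum_ib^i)+v_{n,0}(s+b,E)\big\}.
\end{aligned} \tag{4}
$$

All minimizations are subject to (1) and $E\in[\underline E,\bar E]$. The functions in (4) are convex and continuous. We assume that they are computed exactly and that ties are broken by least norm.

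> **Algorithm 1** Two-Timescale Empirical Planning
>
> 1. Set $n=0$.
> 2. Set $H=\max\{1,\lceil n^{2/3}\rceil\}$.
> 3. Let $\hat\mu$ be the empirical law of $C_0,\dots,C_{n-1}$. If $n=0$, use any law obeying (A1).
> 4. Let $\hat\nu$ be the empirical law of $H^2$ fresh real-time samples, and compute (4).
> 5. For a block of $H$ periods, apply the minimizers in (4) for the observed curves and the current state.
> 6. Set $n\leftarrow n+H$ and return to Step 2.

Step 4 is a dynamic program with one state variable per unit and one for $E$. We make no claim of computational efficiency for large fleets.

## 4. ALGORITHM PERFORMANCE

We analyze one block at a time, with its initial state fixed and its periods renumbered from zero. The first step identifies the features of a law that matter.

Let $\mathcal Z=[u_0,u_1)\times[\underline G,\bar G)$, and let $\|\cdot\|$ be the $L^1$ norm on it. With $C'$ the right derivative, define for $z=(u,p)$

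$$
\chi_C(z)=\mathbf 1\{C'(u)\le p\},\qquad F_\mu(z)=\mathbb E_{C\sim\mu}\,\chi_C(z).
$$

The same definitions for $f$ give a rectangle $\mathcal Z'$ and a function $F_\nu$. Note that $|\mathcal Z|+T|\mathcal Z'|=Z$.

Call $F:\mathcal Z\to[0,1]$ a *profile* if it is nonincreasing in $u$ and nondecreasing in $p$. Every $F_\mu$ is a profile. Conversely, for $\omega\in(0,1)$, let $C^{F,\omega}$ be the convex curve with slope $\inf\{p:F(u,p)\ge\omega\}$, taken to be $\bar G$ if the set is empty. Then

$$
\chi_{C^{F,\omega}}(z)=\mathbf 1\{\omega\le F(z)\}\quad\text{for almost every }z, \tag{5}
$$

so a uniform $\omega$ realizes the profile $F$.

Let $W$ be convex and continuous on a closed subinterval of $I$. Set $W'=-\infty$ to the left of that subinterval and $W'=+\infty$ to its right, and define

$$
M(C,W)=\min_u\{C(u)+W(u)\},\qquad A(W)=\{(u,p)\in\mathcal Z:p<-W'(u)\}.
$$

**Lemma 1.** *(a) The quantity $M(C,W)+\int_{A(W)}\chi_C$ does not depend on $C$.*

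*(b) Let $\hat U$ be the optimal expected adjusted cost of a block under any laws $(\hat\mu,\hat\nu)$. If policy (4) is run under $(\mu',\nu)$, its expected adjusted cost $J(\mu')$ satisfies*

$$
\Big|J(\mu')-\hat U-\mathbb E\sum_{n<H}\int_{A_n}(F_{\hat\mu}-F_{\mu'})\Big|\le H\varepsilon,\qquad \varepsilon:=T\|F_{\hat\nu}-F_\nu\|. \tag{6}
$$

*Here $A_n\subseteq\mathcal Z$ is a function of the state at period $n$, and this function does not depend on $\mu'$.*

*Proof.* If $W$ has domain $[x,y]$, convexity gives

$$
M(C,W)=C(x)+W(x)-\int_x^y(-W'-C')^+\,du .
$$

Substitute $C(x)=\int_{u_0}^x(\bar G-\int\chi_C\,dp)\,du$ and

$$
(-W'-C')^+=(-W'-\bar G)^++\int\chi_C\,\mathbf 1\{p<-W'\}\,dp
$$

to obtain (a).

Each minimum in (4) has the form $M(C,W)$ or $M(f,W)$, with $W$ determined before the curve is observed. Telescoping the value functions along the trajectory writes $J(\mu')-\hat U$ as the expected sum of the differences between the true and model expectations of these minima. Part (a) evaluates the $H$ slow differences, and bounds each of the $HT$ fast ones by $\|F_{\hat\nu}-F_\nu\|$. ∎

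By (6), applied in both directions, the optimal value under the true $\nu$ depends on the time-ahead law only through its profile. Denote this value by $U(F)$. Then

$$
|U(F)-U(F')|\le H\|F-F'\|,\qquad |\hat U-U(F_{\hat\mu})|\le H\varepsilon. \tag{7}
$$

We next dualize the battery dynamics. A *price process* assigns to each decision of unit $i$ a number $\lambda^i_k$ in its price interval, based on the information $\mathcal F^i_k$ available at that decision. This information may include independent randomization. Set $\lambda^i_k=\gamma_i$ for $k=-1$ and for the index following the last decision. Define

$$
a^i_k=\mathbb E[\lambda^i_{k+1}-\lambda^i_k\mid\mathcal F^i_k],\qquad \alpha_i=\sum_{k\ge0}\mathbb E|a^i_k|,
$$

where the sum runs over the decisions in the block. With $\mathcal F_n$ the information just after $C_n$ is observed, let

$$
\begin{aligned}
\psi_t(E)&=\min_{b\ \rm fast}\Big\{f_t\big(\textstyle\sum_ib^i-E/T\big)-\sum_i\lambda^i_tb^i\Big\},\\
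W_n(u)&=\min_{\substack{E,\ b\ \rm slow\\ E+\sum_ib^i=u}}\Big\{\sum_{\tau<T}\mathbb E[\psi_{nT+\tau}(E)\mid\mathcal F_n]-\sum_i\lambda^i_nb^i\Big\}.
\end{aligned} \tag{8}
$$

Only the limits on the rates and on $E$ are imposed in (8).

**Lemma 2.** *For any time-ahead law with profile $F$,*

$$
U(F)=\max_\lambda\Big\{\sum_{n<H}\mathbb E\,M(C_n,W_n)-\sum_i\Big(s^i_0\,\mathbb E[\lambda^i_0-\gamma_i]+\frac{Q_i\alpha_i}2\Big)\Big\}. \tag{9}
$$

*Moreover, $|U(F_\mu)-HT\phi^*|\le\Omega/2$ for every $H$ and every initial state.*

*Proof.* Treat states and charges as separate adapted variables in their intervals. Add to the adjusted cost the terms $\lambda^i_km^i_k$, where $m^i_k=s^i_{k+1}-s^i_k-b^i_k$. Maximizing over prices produces penalties $\sigma_i(m^i_k)$, where $\sigma_i(x)$ is the maximum of $\lambda x$ over the price interval.

These penalties are exact. To see this, fix a unit and drop its index. Let $\tilde s_0=s_0$, and let $\tilde s_{k+1}$ be the projection of $\tilde s_k+b_k$ onto $[-Q/2,Q/2]$. The new charge $b_k+e_k=\tilde s_{k+1}-\tilde s_k$ lies between $0$ and $b_k$, so it is feasible. With $E_n$ unchanged, it raises the cost by at most $\sigma(e_k)$.

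The difference $x_k=s_k-\tilde s_k$ satisfies $x_{k+1}+e_k=x_k+m_k$ and $x_{k+1}e_k\ge0$. Therefore

$$
\sigma(e_k)+\sigma(x_{k+1})=\sigma(x_k+m_k)\le\sigma(x_k)+\sigma(m_k).
$$

The terminal adjustment increases by $\gamma x_{\rm end}\le\sigma(x_{\rm end})$. Summing over $k$ shows that the repair costs no more than the penalties. Repairing every unit proves that the min–max value is $U(F)$.

Both sets of variables are convex and weakly compact in $L^2$. The expected Lagrangian is norm-continuous, convex in the primal variables, and affine in the prices. Sion's minimax theorem [17] thus allows the order to be exchanged, with the maximum attained. Minimizing over charges and $E_n$ gives the first sum in (9). After summation by parts, the state terms of a unit are

$$
-s_0(\lambda_0-\gamma)-\sum_ks_{k+1}(\lambda_{k+1}-\lambda_k).
$$

Minimizing their expectation over $\mathcal F^i_k$-measurable $s_{k+1}$ gives the second sum.

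By (9), $U$ varies by at most $\sum_i\Delta_iQ_i/2\le\Omega/2$ over initial states. Cutting any policy into blocks gives $HT\phi^*\ge\min_{s_0}U(F_\mu)$. Repeating the optimal block policy gives $HT\phi^*\le\max_{s_0}U(F_\mu)$. ∎

From now on, write $F=F_\mu$, $\hat F=F_{\hat\mu}$, and $D=\hat F-F$. The first result removes the capacity condition and the long-run gap of [1].

**Proposition 1.** *Under (A1)–(A2), Alg. 1 is feasible for every fleet, and for all $N\ge1$,*

$$
T\,\mathrm{gap}_N\lesssim\frac Z{\sqrt N}+\frac\Omega{N^{2/3}} .
$$

*Proof of Prop. 1.* Every minimization in (4) enforces (1) and admits $b=0$. By (6)–(7),

$$
J(\mu)-U(F)\le2H(\|D\|+\varepsilon). \tag{10}
$$

For the first block this is at most $2Z$. For a block starting at period $n\ge1$, the variance bound for indicators gives

$$
\mathbb E\|D\|^2\le\frac{Z^2}{4n},\qquad \mathbb E\,\varepsilon\le\frac Z{2H}. \tag{11}
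$$

Suppose that every such block satisfies

$$
\mathbb E[J(\mu)-U(F)]\lesssim H(xn^{-1/2}+yn^{-2/3}). \tag{12}
$$

Its periods lie in $[n,2n)$, and $H\ge n^{2/3}$. Sum over blocks up to the first block boundary $N'\ge N$, noting that $N'\le2N$, and apply Lemma 2 to each block. By the same lemma, the periods in $[N,N')$ have expected adjusted cost at least $(N'-N)T\phi^*-\Omega/2$. Adjusted and actual costs over $[0,N)$ differ by at most $\Omega$. Hence

$$
T\,\mathrm{gap}_N\lesssim xN^{-1/2}+(y+Z+\Omega)N^{-2/3}. \tag{13}
$$

By (10)–(11), we may take $x=y=Z$. ∎

The coefficient $Z$ does not decrease with capacity. Reducing it to $\kappa\ln d$ takes three more lemmas.

Let $W^0_n$ be defined by (8) with all prices frozen at their last values before period $n$. These are $\lambda^i_{n-1}$ for slow units and $\lambda^i_{nT-1}$ for fast ones. Thus $W_n^0$ is known before $C_n$ is observed. Put

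$$
\pi_n(z)=\Pr\big(z\in A(W_n)\,\triangle\,A(W^0_n)\ \big|\ \text{data before period }n\big).
$$

**Lemma 3.** *For any time-ahead law, let $\lambda$ maximize (9) among price processes that depend only on the observed curves. Then*

$$
\frac1H\sum_{n<H}\mathbb E\int_{\mathcal Z}\sqrt{\pi_n}\ \lesssim\ \sqrt{\ln d}\,\Big(\kappa+\frac\Omega H\Big).
$$

*Proof.* *Step 1: prices move slowly.* Let $y_i^2$ be the expected squared difference between $\lambda^i_k$ and its frozen value, averaged over the decisions of unit $i$. Put $Y=\sum_ir_iy_i$.

For one unit, let $X_k=\lambda^i_k-\gamma_i$ and $\Phi_k=\mathbb EX_k^2+\Delta_i\sum_{0\le l<k}\mathbb E|a^i_l|$. Since $|X_j|\le\Delta_i/2$ and $X_{-1}=0$, for $-1\le j<k$ we have

$$
\mathbb E(X_k-X_j)^2=\mathbb EX_k^2-\mathbb EX_j^2-2\,\mathbb E[X_j(X_k-X_j)]\le\Phi_k-\Phi_j .
$$

So $\Phi$ is nondecreasing, from $0$ to $\Delta_i\alpha_i$. Each expected squared difference in a period is at most the increment of $\Phi$ over that period. Hence $Hy_i^2\le\Delta_i\alpha_i$, and Cauchy–Schwarz gives

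$$
HY^2\le\kappa\sum_iQ_i\alpha_i. \tag{14}
$$

Let $M^*$ be the maximum of $\mathbb E\,M(C_n,W_n)$ over deterministic constant prices. Using those prices in (9) gives $U\ge HM^*-\Omega/2$.

For the optimal prices, $\mathbb E\,M(C_n,W_n^0)\le M^*$, since $C_n$ is independent of the frozen prices. Also, (8) gives $\sum_n\mathbb E\sup_u|W_n-W_n^0|\le HY$. Therefore

$$
U\le HM^*+HY+\Omega/4-\tfrac12\textstyle\sum_iQ_i\alpha_i .
$$

Together with (14), the two bounds on $U$ yield $Y^2\le2\kappa Y+3\kappa\Omega/(2H)$. Consequently,

$$
Y\le2\kappa+\Omega/H. \tag{15}
$$

*Step 2: a distance that adds over units.* For a bounded random variable $X$, let

$$
\|X\|_*=\int_0^\infty\Big(\sqrt{\Pr(X>v)}+\sqrt{\Pr(X<-v)}\Big)dv .
$$

Up to normalization, this is the sum of the Lorentz $L^{2,1}$ norms of $X^+$ and $X^-$ [18]. It is therefore a norm and obeys Minkowski's integral inequality. If $|X|\le\Delta$, split the integral at $\Delta/d$ and apply Cauchy–Schwarz with weight $1/v$ to get

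$$
\|X\|_*\le2\Delta/d+\sqrt{\ln d\cdot\mathbb EX^2}. \tag{16}
$$

Let $W$ be a random convex Lipschitz function on a compact interval, and let $W^0$ be a deterministic one on the same interval. Write $u_W(p)$ for the length of $\{u:W'(u)\le p\}$. Define

$$
\mathcal N(W,W^0)=\iint\sqrt{\Pr\big(\mathbf 1\{W'(u)\le p\}\ne\mathbf 1\{(W^0)'(u)\le p\}\big)}\,du\,dp .
$$

Because $W^0$ is deterministic, integrating first in $p$ or first in $u$ gives

$$
\mathcal N(W,W^0)=\int\|W'(u)-(W^0)'(u)\|_*\,du=\int\|u_W(p)-u_{W^0}(p)\|_*\,dp .
$$

By the first formula, $\mathcal N$ is subadditive under sums and under averages over an independent parameter. It is also invariant under affine changes of $u$, and restriction to a subinterval cannot increase it. Infimal convolution merges slopes in increasing order, so it adds the functions $u_W$. By the second formula, $\mathcal N$ is subadditive under infimal convolution as well. For linear functions with slopes $\lambda$ and $\lambda^0$ on an interval of length $r$, it equals $r\|\lambda-\lambda^0\|_*$.

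*Step 3: application to (8).* Take the norms over $C_n$ alone, holding all other data fixed. The number $\psi_t(E)$ is the value at $-E/T$ of the infimal convolution of $f_t|_{I'}$ with the maps $w\mapsto\lambda_t^iw$ on $[-\bar b_i,-\underline b_i]$. The curve $f_t$ and the frozen prices do not depend on $C_n$.

The function $W_n$ arises by averaging the $\psi_t$ over the real-time data of period $n$, summing them, and convolving with one linear function per slow unit. Step 2 therefore gives

$$
\mathbb E\int\sqrt{\pi_n}\le\mathbb E\,\mathcal N(W_n,W_n^0)\le\sum_{i\in\mathcal I_s}r_i\,\mathbb E\|\lambda^i_n-\lambda^i_{n-1}\|_*+\sum_{i\in\mathcal I_f}\frac{r_i}T\sum_{\tau<T}\mathbb E\|\lambda^i_{nT+\tau}-\lambda^i_{nT-1}\|_* .
$$

By (16) and Jensen's inequality, the average over $n$ is at most $2Z/d+Y\sqrt{\ln d}$. The claim follows from (15) and $Z/d\le\kappa$. ∎

The estimation error is now split into scales, in the manner of dyadic chaining. Divide $\mathcal Z$ into $d^2\times d^2$ equal half-open cells. Choose a grid point in each, and let $[z]$ be the grid point in the cell of $z$. A monotone indicator is nonconstant on at most one cell of each diagonal along which $u$ decreases and $p$ increases. Hence, for every law of $C$,

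$$
\int_{\mathcal Z}\Pr\big(\chi_C(z)\ne\chi_C([z])\big)\,dz\le2|\mathcal Z|/d^2. \tag{17}
$$

**Lemma 4.** *Let $\hat\mu$ be based on $n\ge1$ samples. There are random variables $a>0$ and $\eta\ge0$ with $\mathbb Ea^2\lesssim(\ln d)/n$ and $\mathbb E\eta\lesssim\kappa/\sqrt n$ such that the following holds whenever $4ad\le1$. For $0\le j\le\log_2d$, there are functions $e_j$ for which both $\hat F\pm e_j$ are profiles and*

$$
|e_j(z)|\le6\cdot4^{-j}+\rho_z,\qquad\text{where }\ \rho_z\ge0,\quad\int\rho_z\,dz\le2Z/d^2 .
$$

*With $\delta_j=2^{j+1}a$, the function $D^*=\sum_j\delta_je_j$ satisfies $\|D-D^*\|\le6a\kappa+\eta$.*

*Proof.* Adjoin to the grid two formal points at which $\chi_C$ is identically $0$ and $1$. At both of them, $D=0$. Define the pseudometric $\rho(z,z')=\hat\mu\{\chi_C(z)\ne\chi_C(z')\}$ and put $\rho_z=\rho(z,[z])$. The bound on $\int\rho_z$ is (17). Let $\eta=\int|D(z)-D([z])|\,dz$. By (17) and Cauchy–Schwarz, $\mathbb E\eta\le\sqrt{2/n}\,Z/d$.

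Let $a=n^{-1/2}+\max_{\mathcal E}|\sqrt{\hat\mu(\mathcal E)}-\sqrt{\mu(\mathcal E)}|$, where $\mathcal E$ ranges over the events $\{\chi_C(z)>\chi_C(z')\}$ with $z,z'$ in the grid. For each event, the deviation exceeds $x$ with probability at most $2e^{-nx^2}$ [19]. A union bound over the $(d^4+2)^2$ events gives the bound on $\mathbb Ea^2$.

Each such event satisfies $|\hat\mu(\mathcal E)-\mu(\mathcal E)|\le2a\sqrt{\hat\mu(\mathcal E)}+a^2$. Since $2^ja\le1$, all grid points satisfy

$$
|D(z)-D(z')|\le2a\sqrt{2\rho(z,z')}+2a^2\le2^ja\,\rho(z,z')+4a2^{-j}. \tag{18}
$$

Let $\varphi=\min\{\hat F,1-\hat F\}$, which is the $\rho$-distance to the formal points. Define $D_j(z)$ by projecting

$$
\min_{z'\ \rm in\ the\ grid}\{D(z')+2^ja\,\rho(z,z')\}
$$

onto $[-2^ja\varphi(z),\,2^ja\varphi(z)]$. As a median of three $2^ja$-Lipschitz functions, $D_j$ is $2^ja$-Lipschitz for $\rho$.

At a grid point, (18) shows that the minimum is within $4a2^{-j}$ of $D(z)$. It also shows that the projection interval contains a point within this distance of $D(z)$. The projected value is then within the same distance. Thus, for all $z$,

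$$
|D_j(z)-D([z])|\le4a2^{-j}+2^ja\rho_z. \tag{19}
$$

Put $D_{-1}=0$ and $e_j=(D_j-D_{j-1})/\delta_j$. Then $|e_j|\le\varphi$, and $e_j$ is $1$-Lipschitz. If $z'$ is obtained from $z$ by decreasing $u$ or increasing $p$, then $\rho(z,z')=\hat F(z')-\hat F(z)$. Hence $\hat F\pm e_j$ are profiles.

The bound on $|e_j|$ follows from (19) for $j\ge1$ and is trivial for $j=0$. Finally, $D^*=D_{\log_2d}$, and integrating (19) gives $\|D-D^*\|\le6aZ/d+\eta$. ∎

**Lemma 5.** *If $4ad\le1$, then $\hat F\pm D^*$ are profiles, and for every initial state,*

$$
2U(\hat F)-U(\hat F+D^*)-U(\hat F-D^*)\lesssim Ha\sqrt{\ln d}\,\Big(\kappa+\frac\Omega H\Big).
$$

*Proof.* Realize $\hat F$ by $C_n=C^{\hat F,\omega_n}$ with iid uniform $\omega_n$, and take optimal prices as in Lemma 3.

Note that $\sum_j\delta_j\le4ad\le1$. In each period, independently of everything else, select index $j$ with probability $\delta_j$ and set $C_n^\pm=C^{\hat F\pm e_j,\omega_n}$. If no index is selected, set $C^\pm_n=C_n$. The curves $C_n^\pm$ are iid with profile $\hat F\pm D^*$.

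Regard $\omega_n$ and the selected index as observed along with $C_n^\pm$. The same prices are then admissible in (9) for the perturbed problems. The functions $W_n$ and the second sum in (9) are unchanged. Lemma 1(a) gives

$$
U(\hat F\pm D^*)\ge U(\hat F)-\sum_n\mathbb E\int_{A(W_n)}(\chi_{C^\pm_n}-\chi_{C_n}).
$$

Replace $A(W_n)$ by $A(W^0_n)$, which is known before period $n$. The $n$th expectation becomes $\pm\mathbb E\int_{A(W_n^0)}D^*$, and these terms cancel when the two inequalities are added.

It remains to bound the error of this replacement. Given the past and the index $j$, (5) shows that the two indicators differ at $z$ with probability $|e_j(z)|$. The two sets differ at $z$ with probability $\pi_n(z)$. The error in period $n$ is therefore at most

$$
\mathbb E\int\sum_j\delta_j\min\{|e_j|,\pi_n\}\le\mathbb E\int\big(48a\sqrt{\pi_n}+4ad\rho_z\big)\,dz .
$$

Here we used $\sum_{j\ge0}\min\{2^{-j},2^j\pi\}\le4\sqrt\pi$. The second term integrates to at most $8a\kappa$, and Lemma 3 bounds the sum over $n$ of the first. ∎

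The main result follows by comparing the true law with its reflection about the empirical one.

**Proposition 2.** *Under (A1)–(A2), for every fleet and all $N\ge1$, Alg. 1 satisfies*

$$
\mathrm{gap}_N\ \lesssim\ \frac{\kappa\ln d}{T\sqrt N}+\frac{Zd^2+\Omega}{TN^{2/3}}. \tag{20}
$$

*If $C_n$ takes at most $K$ values, the factor $\ln d$ can be deleted, with the implied constant depending only on $K$.*

*Proof of Prop. 2.* Consider a block starting at period $n\ge1$. By (13), it suffices to prove (12) with $x=\kappa\ln d$ and $y=Zd^2+\Omega$. If $n<d^6$, this follows from (10)–(11), because $n^{-1/2}\le dn^{-2/3}$. Assume henceforth that $n\ge d^6$.

*Step 1: a reflected law.* We construct a law close to $\mu$ whose profile is nearly $\hat F+D$. Let $q_1,\dots,q_l$, with $l\le d^4$, be an orthonormal basis in $L^2(\mu)$ for the span of the functions $C\mapsto\chi_C(z)-F(z)$ at grid points. Let $\Pi$ be the projection onto this span, and put

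$$
\xi=\sum_j(\mathbb E_{\hat\mu}q_j)\,q_j .
$$

Then $\mathbb E_\mu\xi=0$ and $\mathbb E\|\xi\|_2^2=l/n$, where $\|\cdot\|_2$ is the norm of $L^2(\mu)$.

For every $z$, the difference $D(z)-\mathbb E_\mu[\xi\chi_C(z)]$ is the empirical mean of $(1-\Pi)(\chi_C(z)-F(z))$. This function is centered, and its variance is at most $\mu\{\chi_C(z)\ne\chi_C([z])\}$. By (17), the expected $L^1$ norm of the difference is at most $\sqrt{2/n}\,\kappa$.

Let $\vartheta=\mathbb E_\mu(1+2\xi)^-$. Since $(1+2\xi)^-\le\xi^2$, we have $\vartheta\le\|\xi\|_2^2$. Define the probability law

$$
d\tilde\mu=\frac{(1+2\xi)^+}{1+\vartheta}\,d\mu .
$$

On every event, it differs from the signed measure $(1+2\xi)\mu$ by at most $\vartheta$. Hence $\tilde\eta=\|F_{\tilde\mu}-\hat F-D\|$ satisfies

$$
\mathbb E\tilde\eta\lesssim\kappa/\sqrt n+Zd^4/n. \tag{21}
$$

The density of $\tilde\mu$ has variance at most $4\|\xi\|_2^2$ under $\mu$, and this variance bounds the relative entropy. By Pinsker's inequality [20], the total variation distance between $H$ independent draws from $\mu$ and from $\tilde\mu$ is at most $\sqrt{2H}\|\xi\|_2$.

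*Step 2: cancellation.* Condition on everything known at the start of the block. Apply (6) with $\mu'=\mu$ and with $\mu'=\tilde\mu$. The first integrand is $D$, and the second is within $\tilde\eta$ of $-D$.

The variable $\sum_k\int_{A_k}D$ is the same function of the block data in both cases, and its magnitude is at most $H\|D\|$. Adding the two relations and using (7),

$$
J(\mu)+J(\tilde\mu)\le2U(\hat F)+H\big(2\sqrt{2H}\,\|\xi\|_2\|D\|+\tilde\eta+4\varepsilon\big).
$$

The policy is feasible under $\tilde\mu$, so $J(\tilde\mu)\ge U(F_{\tilde\mu})$. If $4ad\le1$, then (7) also gives

$$
U(F_{\tilde\mu})\ge U(\hat F+D^*)-H(\tilde\eta+\|D-D^*\|),\qquad U(F)\ge U(\hat F-D^*)-H\|D-D^*\| .
$$

Combining these inequalities with Lemmas 4 and 5,

$$
\frac{J(\mu)-U(F)}H\lesssim a\sqrt{\ln d}\Big(\kappa+\frac\Omega H\Big)+\sqrt H\|\xi\|_2\|D\|+\eta+\tilde\eta+\varepsilon .
$$

If $4ad>1$, then (10) bounds the left side by $8ad\|D\|+2\varepsilon$.

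*Step 3: expectations.* By (11), (21), Lemma 4, and Cauchy–Schwarz,

$$
\frac{\mathbb E[J(\mu)-U(F)]}H\lesssim\frac{\ln d}{\sqrt n}\Big(\kappa+\frac\Omega H\Big)+\frac{Zd^2\sqrt H}n+\frac{Zd^4}n+\frac ZH .
$$

Since $n\ge d^6$ and $n^{2/3}\le H\le2n^{2/3}$, this is the required form of (12).

Finally, suppose $\mu$ has at most $K$ atoms. Lemma 4 then involves at most $2^K$ distinct events, so $\mathbb Ea^2\lesssim K/n$. Also, $\hat F$ takes at most $2^K$ values, so $C^{\hat F,\omega}$ takes at most $2^K+1$ values. For any function $X$ of this curve, $\|X\|_*\le\sqrt{(2^K+1)\mathbb EX^2}$, which replaces (16). Both factors $\sqrt{\ln d}$ thus become constants depending on $K$. ∎

In the setting of [1], (3) and (20) give

$$
\limsup_{N\to\infty}\sqrt N\,\sup_{\mu,\nu}\mathrm{gap}_N\lesssim\epsilon_0\ln d .
$$

The first term of (20) is guaranteed to dominate once $N\ge(d^3+\Omega/\kappa)^6$. For shorter horizons, Prop. 1 may be the better bound.

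If no sampler is available, $\hat\nu$ can be built from the $nT$ past observations. Only the bound on $\mathbb E\varepsilon$ in (11) changes, and both bounds on $T\,\mathrm{gap}_N$ gain a term of order $Z/\sqrt{NT}$.

## 5. WORST-CASE INSTANCES

We close by testing (20) against explicit instances, using Le Cam's two-point method [20]. For a unit with symmetric rates, the *duration* $L_i=2Q_i/r_i$ is the number of periods needed to fill it.

**Proposition 3.** *Suppose that both markets have the same price interval, of width $\Delta$. Let all units have symmetric rates and odd integer durations $L_i\ge3$, and let $[\underline E,\bar E]$ contain $\pm\frac12\sum_{i\in\mathcal I_f}r_i$. For all $N$ above a fleet-dependent threshold, there are two instances on at least one of which any given causal feasible policy has*

$$
\mathrm{gap}_N\ \gtrsim\ \frac\Delta{T\sqrt N}\max_{L>0}\frac1L\sum_{i:L_i\le L}r_i\ \gtrsim\ \frac\kappa{T\sqrt N\,\big(1+\ln(L_{\max}/L_{\min})\big)} .
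$$

*The instances have the same deterministic real-time data, and $C_n$ takes three values. The policy may be randomized and may know $N$.*

For such fleets, the leading term of (20) is therefore optimal up to logarithms. If the durations are within a constant factor of each other and $C_n$ takes three values, it is optimal up to a constant.

*Proof of Prop. 3.* The second inequality follows from

$$
\kappa=2\Delta\sum_i\frac{r_i}{L_i}=2\Delta\int_{L_{\min}}^\infty x^{-2}\sum_{i:L_i\le x}r_i\,dx
$$

by splitting the integral at $L_{\max}$. For the first, fix a maximizing $L$, which is one of the $L_i$.

*Step 1: the instances.* Take $\ell_t=0$, $c_t(p)=\max\{\underline Gp,\bar Gp\}$, and $C_n(P)=G_nP$. Since $c_t(p)\ge G_np$, a period costs at least $G_n$ times the total charge of all units. Equality holds when the fast units charge evenly and $E_n$ supplies them. The problem thus separates into single batteries trading at price $G_n$ with per-period rates $r_i/2$.

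By Lemma 2, each unit's expected cost over $N$ periods is at least $N$ times its optimal average cost, minus a constant. Shifting all prices changes total costs by a bounded amount. It therefore suffices to treat the units with $L_i\le L$, in normalized form.

Fix such a unit and write $L_i=2m-1$. Rescale its rate to $1$, its state to $|x|\le m-\frac12$, and its prices to $[-1,1]$. Costs are now in units of $\Delta r_i/4$. Set

$$
p_0=\frac1{8L},\qquad\theta=\frac1{10\sqrt N},\qquad p_\pm=\frac{1-p_0}2\pm\theta .
$$

Take $N$ large enough that $\theta\le\min\{p_0/2,L^{-2}\}$. In instance $+$, the price equals $-1,0,1$ with probabilities $p_+,p_0,p_-$. Instance $-$ is its mirror image. The relative entropy per period is at most $10\theta^2$. The two laws of $N$ prices are thus within total variation distance $1/4$.

*Step 2: the value function.* We use the piecewise linear structure known from [7]. Let $-1=w_{-m}\le\dots\le w_m=1$, and let $h$ have slope $w_j$ on $[j-\frac12,j+\frac12]$ for $|j|<m$. Define

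$$
\mathcal T_Gh(x)=\min\{G(y-x)+h(y):|y-x|\le1,\ |y|\le m-\tfrac12\}.
$$

On the $j$th interval, $\mathcal T_Gh$ has slope $\operatorname{med}(w_{j-1},-G,w_{j+1})$. So $\mathbb E_+\mathcal T_Gh-h$ is constant if

$$
w_j=p_+w_{j+1}+p_-w_{j-1}+p_0\operatorname{med}(w_{j-1},0,w_{j+1}),\qquad|j|<m. \tag{22}
$$

The right side defines a continuous, order-preserving map on these nondecreasing sequences. For $\theta=0$, it has an odd fixed point by Brouwer's theorem. For $\theta>0$, iteration from that point increases to a solution of (22) with $w_0\ge0$.

Put $v_j=w_{j+1}-w_j$ and $\beta_\pm=(1-p_\pm)/p_\pm$. Then $1\le\beta_+<\beta_-\le1+1/m$ and $\beta_--\beta_+\ge8\theta$. Equation (22) gives

$$
v_j\le\beta_+v_{j-1},\qquad v_{j-1}\le\beta_-v_j,
$$

with equality in the second relation when $w_{j+1}\le0$. The $2m$ increments sum to $2$, so each is at least $e^{-2}/m$.

We claim that

$$
w_0\ge m\theta/12. \tag{23}
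$$

If $w_{-1}>0$, this follows from $w_0\ge v_{-1}$ and $\theta\le m^{-2}$. Otherwise, (22) at $j=0$ and $j=-1$ gives

$$
v_0\le v_{-1}+3p_0w_0,\qquad v_{-2}\ge\beta_-(v_{-1}-2p_0w_0).
$$

Let $\Sigma_\pm=\sum_{j=0}^{m-1}\beta_\pm^j\in[m,em]$. Summing the increments on each side of zero yields $1-w_0\le\Sigma_+v_0$ and $1+w_0\ge\Sigma_-(v_{-1}-2p_0w_0)$. Therefore

$$
\frac1{\Sigma_+}-\frac1{\Sigma_-}\le w_0\Big(\frac1{\Sigma_+}+\frac1{\Sigma_-}+5p_0\Big)\le\frac{3w_0}m .
$$

Since $\Sigma_--\Sigma_+\ge8\theta\binom m2\ge2\theta m^2$, the left side is at least $2\theta/e^2$. This proves (23).

*Step 3: losses along a trajectory.* Put $h^\pm(x)=h(\pm x)$ and

$$
R^\pm=\sum_{n<N}\big[G_n(x_{n+1}-x_n)+h^\pm(x_{n+1})-\mathcal T_{G_n}h^\pm(x_n)\big].
$$

All summands are nonnegative, and the greedy policy for $h^\pm$ makes those of $R^\pm$ zero. By telescoping, the unit's expected excess cost in instance $\pm$ is $\mathbb E_\pm R^\pm+O(1)$.

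If $G_n\ne0$, let $x^*_{n+1}$ be the projection of $x_n-G_n$ onto the state interval. If $G_n=0$, let $x^*_{n+1}=x_{n+1}$. Put $\Gamma=\sum_n|x_{n+1}-x^*_{n+1}|$. Let $N_1$ count the periods with $|x_n|<1$, and let $N_0$ count those among them with $G_n=0$. Then

$$
R^+\ge e^{-2}\Gamma/m,\qquad R^++R^-\ge w_0N_0/2. \tag{24}
$$

The first bound holds because $|h'|\le1-e^{-2}/m$. For the second, consider a period counted by $N_0$. The reachable part of $[-\frac12,\frac12]$ is an interval $[y,y']$ of length at least $\frac12$. The two summands are at least $w_0(x_{n+1}-y)^+$ and $w_0(y'-x_{n+1})^+$, which total at least $w_0/2$.

*Step 4: visits to the center.* The function $\Psi(x)=|x|(2m-|x|)$ is $2m$-Lipschitz on the state interval. For $|x|\ge1$, its average over the projections of $x\pm1$ is at most $\Psi(x)-1$. In instance $+$, therefore,

$$
\begin{aligned}
\mathbb E[\Psi(x^*_{n+1})-\Psi(x_n)\mid\text{past}]&\le(1-p_0)\big(-1+(2m+1)\mathbf 1\{|x_n|<1\}\big)+4m\theta+2mp_0\\
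&\le-\tfrac14+3m\,\mathbf 1\{|x_n|<1\}.
\end{aligned}
$$

Sum over $n$. Apply Azuma's inequality to the martingale part of this sum, and also to $N_0-p_0N_1$. For large $N$, uniformly over policies, with probability at least $3/4$,

$$
3mN_1+2m\Gamma\ge N/5\qquad\text{and}\qquad N_0\ge p_0N_1-N^{2/3}.
$$

On this event, either $\Gamma\ge N/(20m)$ or $N_1\ge N/(30m)$. In both cases, for large $N$, (23)–(24) give $R^++R^-\ge2\zeta$, where $\zeta$ is a positive absolute constant times $p_0\theta N$.

The total variation bound now yields

$$
\mathbb E_+R^++\mathbb E_-R^-\ge\zeta\big[\Pr{}_+(R^+\ge\zeta)+\Pr{}_-(R^-\ge\zeta)\big]\ge\zeta/2\gtrsim\sqrt N/L .
$$

Multiply by $\Delta r_i/4$, sum over the units with $L_i\le L$, and divide by $NT$. For large $N$ the $O(1)$ terms are absorbed, and the larger of the two gaps satisfies the claimed bound. ∎
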